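# A two-pass algorithm for estimating the number of k-colourings of a graph, when k ≥ (2+δ)Δ

Claude

*Autonomous unpublished manuscript*

**Abstract**

A graph with $n$ vertices and maximum degree at most $\Delta$ is presented as a stream of edges, and $k\ge(2+\delta)\Delta$ for a fixed $\delta>0$. An almost uniform $k$-colouring can be generated in one pass, with expected memory $\tilde O(n)$. We show that the number of $k$-colourings can be estimated within a factor $1\pm\varepsilon$ in two passes, polynomial time and memory $\tilde O(n^{3/2}/\varepsilon)$. When $k=O(\Delta)$ and $\Delta\ge\ln^{15}n$ we prove matching lower bounds: up to logarithmic factors, counting requires memory $n\Delta$ in one pass, and $\min\{n\Delta,\,n^{3/2}/\varepsilon\}$ in any bounded number of passes.

**Keywords.** Chromatic polynomial, Communication complexity, Randomised approximation scheme, Streaming algorithms, Vertex colouring of graphs.

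## 1 A one-pass sampling procedure

Let $G$ be a graph on $V=\{0,\dots,n-1\}$ in which no degree exceeds $\Delta<n$. Let $C$ be a set of $k$ colours, and write $\Omega=\Omega_k(G)$ for the set of proper colourings. Fix $\delta>0$, and suppose that $k\ge(2+\delta)\Delta$ and $0<\varepsilon\le\frac12$. Jerrum [9] studied the Markov chain that repeatedly proposes a uniformly random pair $(v,c)\in V\times C$, and gives $v$ the colour $c$ unless a neighbour has it. He proved that, from any proper colouring, $\frac{k}{k-2\Delta}\,n\ln(n/\varepsilon)$ steps bring the chain within variation distance $\varepsilon$ of uniform. From this he derived a fully polynomial randomised approximation scheme (fpras) for $|\Omega|$.

The proposals do not depend on the graph. So the chain can be run even if $G$ is too large to store and its edges are shown to us only once:

1. before seeing any edge, draw $T$ proposals;
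2. keep an edge if and only if some colour has been proposed for both its ends;
3. starting with all vertices uncoloured, carry out the proposals on the graph of kept edges.

A discarded edge could never have caused a rejection, so the simulation is exact. An uncoloured vertex acquires a colour with probability at least $1/2n$ at each step. Hence, after $2n\ln(2n/\varepsilon)$ steps, we hold a proper colouring with probability at least $1-\varepsilon/2$, and Jerrum's bound applies from then on. Thus $T=O(n\log(n/\varepsilon))$ gives variation distance at most $\varepsilon$. Each edge is kept with probability at most $T^2/n^2k$, so the expected number kept is $O(n\log^2(n/\varepsilon))$, whatever the degree. Step 2 is the "palette sparsification" that Assadi, Chen and Khanna [2] introduced in order to *find* a colouring.

Can we also *count* the colourings without remembering the graph? The usual reductions are of no help. The most economical of them takes about $n/\varepsilon^2$ samples [19], and the edges kept for so many runs exhaust $G$.

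We determine the memory required, up to logarithmic factors, when $(2+\delta)\Delta\le k=O(\Delta)$ and $\Delta\ge\ln^{15}n$. With one pass it is $n\Delta$, so the equivalence of sampling and counting breaks down. With two passes it is $\min\{n\Delta,\,n^{3/2}/\varepsilon\}$, and no bounded number of passes does better.

The question does not appear to have been considered before. Later work on Jerrum's scheme has concentrated on the number of colours, where Mizgerd [15] has reached $\Delta+2$, and on the running time, which is subquadratic for fixed $\Delta$ and $k\ge65\Delta$ [4]. These algorithms have the whole graph at hand. There are streaming algorithms for counting triangles [10, 14], but their memory grows as the inverse square of the relative error, and we shall in effect need relative error $\varepsilon/n$.

## 2 Streams and local procedures

A *$p$-pass algorithm* is given $n,\Delta,k,\varepsilon$, and then reads the edge list of $G$, in an arbitrary order, $p$ times. It *estimates* $|\Omega|$ if its answer lies between $(1-\varepsilon)|\Omega|$ and $(1+\varepsilon)|\Omega|$ with probability at least $\frac34$. Memory is measured in bits. We take $k$ to be at most polynomial in $n$. The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$ and constants depending on $\delta$.

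It is convenient to pad the degrees. Divide $V$ into $\lceil n/\Delta\rceil$ groups of at most $\Delta$ vertices, and give each group $\Delta$ new *dummy* vertices. Join each $v\in V$ to the first $\Delta-\deg v$ dummies of its group. Call the result $G^+$, and its vertex set $V^+$. Then $|V^+|\le3n$, every vertex of $V$ has degree exactly $\Delta$, and no dummy has larger degree.

A *probe* at $v\in V$ returns a uniformly random neighbour of $v$ in $G^+$. A *local procedure* is a randomised procedure that starts from a *root* in $V$, and may probe at any vertex of $V$ it has met. Its knowledge of the graph is confined to the names of the vertices it has met and the adjacencies among them. A *step* is a probe, a random choice, or an elementary computation on these data, taking time polynomial in $\log n$ and the number of earlier steps.

We treat real numbers as exact. The streaming algorithm only runs local procedures for $O(\log(n/\varepsilon))$ steps, so rounding to polylogarithmically many bits has a negligible effect.

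## 3 A two-pass fpras for k-colourings

The algorithm rests on an exact representation of $\ln|\Omega|$ by a local procedure. The constants must not depend on $\Delta$, because the case of interest is $\Delta>\sqrt n$. An exact local sampler for colourings is known when $k\ge65\Delta$ ([12]; see also [4]), but we need a different construction.

**Lemma 1** *Suppose $\Delta\ge40$ and $k\ge(2+\delta)\Delta$. There are constants $c_0,\gamma>0$, depending only on $\delta$, and a local procedure with the following properties. If $Y_v$ is its output and $S_v$ its number of steps from root $v$, then*

*(a) $\sum_v \mathrm E\,Y_v=n\ln k-\ln|\Omega|$, and $\mathrm E\,Y_v^2\le c_0$ for each $v$;*

*(b) $\mathrm E\exp(\gamma S_v)\le c_0$ for each $v$;*

*(c) for each $y\in V^+$, the expected number of probes returning $y$, summed over all roots, is at most $c_0$.*

The proof occupies Section 4. First we put the lemma to use.

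**Theorem 2** *Fix $\delta>0$. For graphs of maximum degree at most $\Delta$, and $k\ge(2+\delta)\Delta$, there is a two-pass algorithm that estimates $|\Omega_k(G)|$ using memory $\tilde O(\min\{n\Delta,\,n^{3/2}/\varepsilon\})$ and time polynomial in $n$ and $1/\varepsilon$.*

**Proof** We sample vertices at a range of densities, and combine the samples in the manner of Smolyak's sparse grids [17] and multi-index Monte Carlo [8]. The combination is chosen so that each term involves at most one edge that the first pass did not keep.

*Truncation.* Let $J=O(\log(n/\varepsilon))$, with a large enough constant. Stop the procedure of Lemma 1, with output $0$, if it has not finished in $J-1$ steps, and clamp its output to $[-2^J,2^J]$. This changes each $\mathrm E\,Y_v$ by at most $c_0(\mathrm e^{-\gamma J/2}+2^{-J})$. From now on $Y_v$ denotes the modified output, so that
$$\Phi=\sum_v\mathrm E\,Y_v$$
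is within $\varepsilon/10$ of $n\ln k-\ln|\Omega|$.

Put $\xi_0=c_1\varepsilon/(J^3\sqrt n)$, where $c_1\le\frac1{40}$ is a small constant. If $\Delta<1/\xi_0$ we store $G$ and run the fpras of [9]. Otherwise choose an integer $R\ge0$ such that $\xi=2^R/\Delta$ lies in $(\xi_0/2,\xi_0]$.

Add idle probes at the root so that every run makes exactly $J-1$ probes. The *trace* of a run is the sequence $x=(x_1,\dots,x_J)$ consisting of the root and the answers to the probes.

Let $\Gamma$ be a spanning subgraph of $G$, and let $\Gamma^+$ be $\Gamma$ together with the dummy edges of $G^+$. To *replay* $x$ in $\Gamma$, run the procedure from $x_1$ using the adjacencies of $\Gamma^+$, and answer its probes by $x_2,x_3,\dots$ in turn. The output is $0$ if $x_1$ is a dummy, if an answer is not adjacent to the vertex probed, or if an operation is undefined. Let $f^\Gamma(x)$ be $\Delta^{1-J}$ times the expected output. This depends on $\Gamma$ only through the adjacencies among $x_1,\dots,x_J$, and
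$$\Phi=\sum_x f^G(x).$$

*A bound on marginals.* Let $A$ be a non-empty set of positions and $y\in(V^+)^A$. Sum, over all roots, the probability that the trace satisfies $x_A=y$. The first position in $A$ contributes a factor at most $c_0+1$, by Lemma 1(c); the extra $1$ accounts for the root or an idle probe. Each later position contributes a conditional probability at most $1/\Delta$. So the sum is $O(\Delta^{1-|A|})$. Writing $f_A(y)=\sum_{x:\,x_A=y}f^G(x)$, the Cauchy–Schwarz inequality gives
$$\sum_y f_A(y)^2\le O(\Delta^{1-|A|})\sum_y\sum_v\mathrm E\big[Y_v^2;\,x_A=y\big]=O(n\Delta^{1-|A|}).\tag{1}$$

*Random weights.* For each position $a$ and each $y\in V^+$, independently draw a height $h(a,y)\in\{0,\dots,R\}$ with $\Pr(h(a,y)\ge\ell)=2^{-\ell}$ for $\ell\le R$. Define
$$u_{a,\ell}(y)=2^\ell\,\mathbf 1[h(a,y)\ge\ell],\qquad d_{a,\ell}=u_{a,\ell}-u_{a,\ell+1}.$$
Then $u_{a,R+1}=0$, $|d_{a,\ell}|=u_{a,\ell}$, and $\sum_{\ell=t}^R d_{a,\ell}=u_{a,t}$. Since $u_{a,0}=1$, we have identically
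$$\Phi=\sum_{\boldsymbol\ell\in\{0,\dots,R\}^J}D_{\boldsymbol\ell},\qquad\text{where}\quad D_{\boldsymbol\ell}=\sum_x f^G(x)\prod_{a=1}^J d_{a,\ell_a}(x_a).$$
Let $\ell_{(1)}\le\ell_{(2)}\le\ell_{(3)}$ be the three smallest entries of $\boldsymbol\ell$, and call $\boldsymbol\ell$ *good* if $\ell_{(1)}+\ell_{(3)}\ge R$. Put
$$\omega(x)=\sum_{\boldsymbol\ell\text{ good}}\ \prod_a d_{a,\ell_a}(x_a),\qquad \Psi(\Gamma)=\sum_x\omega(x)f^\Gamma(x).$$
Our estimate of $\Phi$ will be $\Psi(G)$, the sum of the good terms.

*The error.* The expectation of $d_{a,\ell}(y)\,d_{a,\ell}(y')$ is $2^\ell\mathbf 1[y=y']$ if $\ell<R$, and $1+(2^R-1)\mathbf 1[y=y']$ if $\ell=R$. Suppose $\boldsymbol\ell$ is not good, so that $A_0=\{a:\ell_a<R\}$ has at least three elements. By (1),
$$\mathrm E\,D_{\boldsymbol\ell}^2=\prod_{a\in A_0}2^{\ell_a}\sum_{A\supseteq A_0}(2^R-1)^{|A\setminus A_0|}\sum_y f_A(y)^2\le O(n\Delta)\,(1+\xi)^J\prod_{a\in A_0}\frac{2^{\ell_a}}{\Delta}.$$

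We sum the square roots of these bounds. The positions of the three smallest entries can be chosen in at most $J^3$ ways. Their values satisfy $\ell_{(1)}<R-\ell_{(3)}$ and $\ell_{(2)}\le\ell_{(3)}$, and so contribute
$$\Delta^{-3/2}\sum_{t<R}O\big(2^{(R-t)/2}\,2^{t/2}\,2^{t/2}\big)=O(2^R\Delta^{-3/2}).$$
Each remaining position contributes a factor at most $1+\sum_{\ell<R}(2^\ell/\Delta)^{1/2}\le1+3\sqrt\xi$. As $J\sqrt\xi\le1$, we obtain
$$\|\Phi-\Psi(G)\|_2=O\big(J^3\sqrt{n\Delta}\;2^R\Delta^{-3/2}\big)=O(J^3\sqrt n\,\xi)=O(c_1\varepsilon).$$
For small $c_1$, therefore, $|\Phi-\Psi(G)|\le\varepsilon/10$ with probability at least $\frac{19}{20}$.

*The two passes.* Draw and store the heights. Call a pair $\{y,y'\}$ *watched* if $h(a,y)+h(a',y')\ge R$ for some positions $a,a'$. In the first pass record the degrees, which determine the dummy edges, and the subgraph $G_0$ of watched edges.

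A pair is watched with probability at most $J^2(R+1)2^{-R}$. Hence, with probability at least $\frac{19}{20}$, the number of edges in $G_0$ is
$$O\big(nJ^2(R+1)/\xi\big)=\tilde O(n^{3/2}/\varepsilon).$$
We give up if this bound is exceeded.

Suppose $\omega(x)\ne0$. Then there is a good $\boldsymbol\ell$ with $h(a,x_a)\ge\ell_a$ for all $a$. Every two entries of $\boldsymbol\ell$, except possibly the two smallest, add up to at least $R$. So at most one pair of distinct vertices in $x$ is unwatched, and $f^G(x)$ involves at most one edge outside $G_0$. It follows that
$$\Psi(G)=\Psi(G_0)+\sum_{e\in G\setminus G_0}\big(\Psi(G_0+e)-\Psi(G_0)\big).\tag{2}$$
In the second pass we evaluate each summand when its edge arrives, and add it to a running total.

*The running time.* It remains to estimate $\Psi(\Gamma)$ in polynomial time for a graph $\Gamma$ held in memory. Group the good vectors by the positions and values of their three smallest entries, breaking ties by position. Within a group, every other entry ranges freely over an interval ending at $R$. So $\omega$ is a sum of at most $J^3(R+1)^3$ products $\prod_a g_a(x_a)$, in which each $|g_a|$ is one of the functions $u_{a,t}$.

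For one such product, choose the root uniformly and start with weight $n\,g_1(x_1)$. When the procedure asks for $x_a$, let $\nu$ be the number of neighbours in $\Gamma^+$ of the probed vertex at which $g_a\ne0$. If $\nu=0$, stop with output $0$. Otherwise answer with one of them, uniformly, and multiply the weight by $g_a(x_a)\nu/\Delta$. The final weight times the output has expectation $\sum_x f^\Gamma(x)\prod_a g_a(x_a)$.

The number of neighbours $y$ of a vertex of $V$ in $G^+$ with $h(a,y)\ge t$, where $t\le R$, is binomial with mean $\Delta2^{-t}\ge1/\xi$. By Chernoff's bound, with probability at least $\frac{19}{20}$ none of these numbers exceeds twice its mean. Our estimator is then bounded by $n\Delta4^J$, which is polynomial in $n/\varepsilon$. So polynomially many trials for each term give the right side of (2) to within $\varepsilon/10$, with probability at least $\frac{19}{20}$.

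If the result is $\hat\Psi$, we output $k^n\exp(-\hat\Psi)$. With probability at least $\frac34$ its logarithm is within $3\varepsilon/10$ of $\ln|\Omega|$. $\square$

## 4 A local estimator

We now prove Lemma 1. Put $b=k-\Delta$, so that $\Delta/b\le\rho$, where $\rho=1/(1+\delta)<1$. In this section, constants implied by $O(\cdot)$ are absolute.

We start from the recursion of Gamarnik and Katz [7], in the two-colour form used by Liu, Sinclair and Srivastava [13], whose analysis shows why it contracts with $2\Delta$ colours. The task is to evaluate it without bias from a constant expected number of probes.

An *instance* $I$ is a set $U\subseteq V$ with lists $L(u)\subseteq C$ satisfying $|L(u)|\ge\deg_{G[U]}(u)+b$. Let $\bot$ be an extra colour that is in no list. For $v\in U$, let $Z_I(v,c)>0$ be the number of list colourings of $G[U\setminus\{v\}]$ in which no neighbour of $v$ has colour $c$. A *query at $v$* is a tuple $z=(I,v,i,j)$ with $i,j\in C\cup\{\bot\}$, and its *value* is
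$$r(z)=Z_I(v,i)/Z_I(v,j).$$

Let $w\in U$ be a neighbour of $v$. Form the instance $I_w$ by deleting $v$, removing $i$ from the lists of the neighbours of $v$ that precede $w$, and removing $j$ from the lists of those that follow $w$. Let $P_c=P_c^w$ be the probability that $w$ has colour $c$ in a uniform list colouring of $I_w$. The vertex $w$ has lost a neighbour but no colour, so $P_c\le1/(b+1)$. Changing the forbidden colour from $j$ to $i$ at one neighbour at a time gives
$$r(z)=\prod_w\frac{1-P^w_i}{1-P^w_j}.\tag{3}$$
In particular $|\ln r(z)|\le\Delta/b<1$. The recursion is closed by the relation
$$P_c/P_o=r(I_w,w,c,o)\qquad(c,o\in L(w)).\tag{4}$$

The *root query* at $v$ has $U=\{0,\dots,v\}$, full lists, any $i\in C$, and $j=\bot$. By symmetry of the colours, its value $r_v\le1$ is $1/k$ times the factor by which adding $v$ multiplies the number of colourings. Hence
$$|\Omega|=k^n\prod_v r_v.\tag{5}$$
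In any query descended from a root query, the presence and list of a vertex are determined by its name and its adjacencies to the deleted vertices. So they are available to a local procedure.

Let $Q(v,y)$ be the probability that a probe at $v$ returns $y$, with $Q(v,y)=0$ if $v$ is a dummy. All column sums of $Q$ are at most $1$. We begin with a crude, biased estimate.

**Lemma 3** *For each $\eta>0$ there are a constant $D=D(\delta,\eta)$ and a local procedure that, given a query $z$ at $v$, takes at most $D$ steps and returns $\hat r\in[1/\mathrm e,\mathrm e]$ with*
$$\Pr\big(|\ln(\hat r/r(z))|>\eta\big)\le\eta.$$
*The expected number of its probes that return $y$ is at most $D\sum_{s=1}^DQ^s(v,y)$.*

**Proof** Say that $t$ is *attainable* if, for any prescribed positive failure probability, $\ln r(z)$ can be estimated within $t$ in a bounded number of steps, uniformly in $z$. Certainly $1$ is attainable. We show that if $t$ is attainable then so is $\rho(t+\sigma)+\sigma$, for any $\sigma>0$. It will follow that every positive number is attainable.

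Consider a neighbour $w$, and let $h_w=\ln(1-P_i)-\ln(1-P_j)$. By (4), for $o\in L(w)$ the number $1/P_o$ is $|L(w)|$ times an average of query values, all in $[1/\mathrm e,\mathrm e]$. By sampling a bounded number of colours we therefore obtain $\ln P_o$ within $t+\sigma$.

Suppose $i,j\in L(w)$. We then know $m=\ln\max\{P_i,P_j\}$ within $t+\sigma$, and may clamp the estimate to be at most $-\ln(b+1)$. One more query gives $\theta=\ln(P_i/P_j)$ within $t$. Regard $h_w$ as a function of $(m,\theta)$. For $\theta\ge0$ it is $\ln(1-\mathrm e^m)-\ln(1-\mathrm e^{m-\theta})$, and
$$|\partial_mh_w|+|\partial_\theta h_w|=\frac{\mathrm e^m}{1-\mathrm e^m}\le\frac1b.$$
The case $\theta\le0$ is symmetric. So we obtain $h_w$ within $(t+\sigma)/b$. The same holds if just one of $i,j$ is in $L(w)$, since then $h_w=\pm\ln(1-\mathrm e^m)$. If neither is, or if $w\notin U$, put $h_w=0$.

By (3), $\ln r(z)$ is the mean of $\Delta h_w\in[-1,1]$ over the answer $w$ to a probe at $v$. Averaging over a bounded number of probes adds an error of at most $\sigma$. The sample sizes are chosen first, and the failure probability of the subsidiary estimates afterwards.

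The depth of recursion is bounded. Each invocation makes a fixed number of probes at its own vertex, and a bounded number of invocations for each answer. This gives the last assertion. $\square$

Next we express $r=r(z)$ exactly as the mean of a random polynomial in the values of smaller queries. Make $N_0$ probes at $v$, where $N_0$ is Poisson with mean $40$. The neighbours of $v$ are hit independently, each with probability
$$q=1-\mathrm e^{-40/\Delta}\in[20/\Delta,\,40/\Delta].$$

Consider a neighbour $w\in U$ that is hit, and whose list contains $i$ or $j$. Choose a *reference colour* $o\in\{i,j\}\cap L(w)$. If there are two candidates, use a crude estimate of $P_i/P_j$ to choose the one that appears more probable. Let $o'$ be the other of $i,j$, let $\chi=\mathbf 1[o'\in L(w)]$, and put $L'=L(w)\setminus\{j\}$, so that $|L'|\ge b$. The factor belonging to $w$ in (3) is $1+a_w$, where
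$$a_w=\frac{P_j-P_i}{1-P_j}=\pm\frac{\chi P_{o'}/P_o-1}{\sum_{c\in L'}P_c/P_o},$$
with the plus sign when $o=i$.

We expand the reciprocal as a geometric series. Draw $T\ge0$ with $\Pr(T\ge t)=0.9^t$, draw $c_1,\dots,c_T$ independently and uniformly from $L'$, and set
$$A_w=\pm\frac{\chi X_0-1}{\mathrm e\,|L'|}\ \sum_{t=0}^T\ \prod_{s=1}^t\frac{1-X_s/\mathrm e}{0.9}.$$
Here $X_0$ (present only if $\chi=1$) is a variable standing for the query $(I_w,w,o',o)$, and $X_s$ stands for $(I_w,w,c_s,o)$. Using different variables for different neighbours, let
$$F=\prod_w(1+A_w/q).$$

This polynomial has degree at most one in each variable. Relabel its variables $1,\dots,N$. For variable $t$, let $z_t$ be its query, $x_t=r(z_t)$ its value, and $\hat x_t$ a fresh crude estimate. All crude estimates use the same small parameter $\eta$. The random variable $N_0$ has all exponential moments, and $N$ has an exponential tail with absolute constants.

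**Lemma 4** *(a) On the cube $[1/\mathrm e,\mathrm e]^N$, the polynomial $F$ and all its mixed partial derivatives are at most $2^{N_0}$ in absolute value.*

*(b) $\mathrm E\,F(x)=r$, and $\mathrm E\,F(\hat x)=r+O(\eta)$.*

*(c) For each neighbour $w$, summing over the variables whose queries are at $w$,*
$$\mathrm E\sum_{t\text{ at }w}\hat x_t\,|\partial_tF(\hat x)|\le(1+O(\eta))\,\frac rb.$$

**Proof** On the cube, each factor $(1-X_s/\mathrm e)/0.9$ lies in $[0,0.961]$. Hence $|A_w|\le17/b<q$, and the factors of $F$ lie in $[0,2]$. Each partial derivative is a difference quotient over an interval of length $\mathrm e-1/\mathrm e>2$, so differentiating does not increase the maximum. This proves (a).

Fix $w$ and $o$, and substitute for the variables independent random numbers in $[1/\mathrm e,\mathrm e]$, with mean $m_c$ for the query $(I_w,w,c,o)$. Summing the geometric series and its derivative, whose terms have constant sign, gives
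$$\mathrm E\,A_w=\pm\frac{\chi m_{o'}-1}{\sum_{c\in L'}m_c},\qquad
\mathrm E\sum_s X_s|\partial_sA_w|=\frac{\chi m_{o'}+\mathrm E|\chi X_0-1|}{\sum_{c\in L'}m_c}.\tag{6}$$
With the true values the first expression is $a_w$, and with crude estimates it is $a_w+O(\eta/b)$. The neighbours are treated independently, so (b) follows from (3).

With crude estimates, the second expression in (6) is
$$\frac{P_{o'}+|P_{o'}-P_o|}{1-P_j}+O(\eta/b).$$
If $P_o\ge P_{o'}$ the numerator is $P_o\le1/(b+1)$. Otherwise either $P_{o'}\le\mathrm e^\eta P_o$, or the estimate that selected $o$ has failed. So the mean of the numerator is at most $(1+2\eta)/(b+1)$. Moreover
$$\frac1{(b+1)(1-P_j)}=\frac{1+a_w}{(b+1)(1-P_i)}\le\frac{1+a_w}b.$$
The probability $q$ of hitting $w$ cancels the factor $1/q$ in $F$. The factors belonging to the other neighbours $w'$ are non-negative and independent, with means $1+a_{w'}+O(\eta/b)$. Multiplying them in gives (c). $\square$

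To evaluate every variable of $F$ recursively would give a supercritical branching process. Instead we evaluate $F$ at the crude estimates and remove the bias by occasional, suitably weighted corrections. Randomised corrections are a familiar device [16]. The point here is that Lemma 4(c) makes the branching rate and the growth of the variance less than one simultaneously.

**Proof of Lemma 1** Let $\tau>0$ be small in terms of $\delta$, and put $K=\lceil\tau^{-6}\rceil$ and $\eta=\tau^{12}$. On a query $z$ the following procedure returns $W(z)=W_1+W_2+W_3$. All recursive calls use fresh randomness.

1. Draw $K$ independent copies of $F$, on disjoint sets of variables, with their crude estimates. Let $\bar F$ be their average, and put $W_1=\bar F(\hat x)$.

2. Let $\lambda_t=\hat x_t|\partial_t\bar F(\hat x)|$ and $\Lambda=\sum_t\lambda_t$. Let $\Lambda^*=\max\{\Lambda,\hat r\}$, where $\hat r$ is a fresh crude estimate of $r$. Select at most one variable, choosing $t$ with probability $\lambda_t/\Lambda^*$, and put
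$$W_2=(\Lambda^*/\lambda_t)\,\partial_t\bar F(\hat x)\,\big(W(z_t)-\hat x_t\big).$$
If none is selected, $W_2=0$.

3. With probability $1-\tau$ put $W_3=0$. Otherwise draw a new $F$ and $\hat x$, compute $y_t=W(z_t)$ for *every* variable, and put
$$W_3=\tau^{-1}\Big(F(y)-F(\hat x)-\sum_t\partial_tF(\hat x)(y_t-\hat x_t)\Big).$$

We claim that
$$\mathrm E\,W(z)=r\qquad\text{and}\qquad\|W(z)-r\|_2\le\tau r,\tag{7}$$
and use induction on $|U|$. If $|U|=1$ there are no variables, and $W(z)=r=1$. In general, by the inductive hypothesis, $\mathrm E(W_1+W_2)$ is the mean of $F(\hat x)+\sum_t\partial_tF(\hat x)(x_t-\hat x_t)$. Since $F$ is affine in each variable, $\mathrm E\,W_3$ is $\mathrm E\,F(x)$ minus the same quantity. Lemma 4(b) now gives the first half of (7).

For the second half we treat the three terms separately. By Lemma 4(a) and (b),
$$\|W_1-r\|_2=O(\eta+K^{-1/2})=O(\tau^3).$$

Next, $\Lambda$ is an average of $K$ independent variables, each at most $\mathrm eN2^{N_0}$. So $\operatorname{Var}\Lambda=O(1/K)$ and $\mathrm E\,\Lambda^4=O(1)$. By Lemma 4(c), $\mathrm E\,\Lambda\le(\rho+O(\eta))r\le r$. Conditionally on $\bar F$, $\hat x$ and $\hat r$, the second moment of $W_2$ is
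$$\Lambda^*\sum_t\lambda_t\,\mathrm E\big(W(z_t)/\hat x_t-1\big)^2.$$
The expectations in this sum are always $O(1)$. Outside an event of probability $O(K\eta)$, none of the crude estimates fails. In that case each expectation is at most $\tau^2+O(\eta)$, and $\Lambda^*\le r+O(\eta)+(\Lambda-r)^+$. Applying Cauchy–Schwarz to $\Lambda(\Lambda-r)^+$ and to the exceptional event,
$$\mathrm E\,W_2^2\le\rho r^2\tau^2+O\big(K^{-1/2}+\sqrt{K\eta}\,\big)=\rho r^2\tau^2+O(\tau^3).$$

Finally, the bracket in step 3 equals $\sum_{|S|\ge2}\partial_SF(\hat x)\prod_{t\in S}(y_t-\hat x_t)$. Given $F$ and its queries, the differences $y_t-\hat x_t$ are independent, with $L^2$ norm at most $\mathrm e\tau+O(\sqrt\eta)\le3\tau$. By Lemma 4(a), the conditional $L^2$ norm of the bracket is at most
$$2^{N_0}(3\tau N)^2(1+3\tau)^N.$$
For small $\tau$ this has $L^2$ norm $O(\tau^2)$, whence $\|W_3\|_2=O(\tau^{3/2})$.

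Altogether $\|W(z)-r\|_2\le\sqrt\rho\,\tau r+O(\tau^{3/2})$. This proves (7) once $\tau$ is small enough.

Now consider the cost. Step 2 makes a call at a given neighbour $w$ with probability at most
$$\mathrm E(1/\hat r)\ \mathrm E\sum_{t\text{ at }w}\lambda_t\le(1+O(\eta))/b.$$
Step 3 makes $O(\tau/\Delta)$ calls at $w$ in expectation. So, for a constant $\rho'<1$, an invocation at $v$ makes in expectation at most $\rho'Q(v,w)$ recursive calls at $w$, whatever its query.

Let $S_0$ be the number of steps of an invocation, excluding those inside its recursive calls, and let $N'\le S_0$ be the number of these calls. Then $\mathrm E\,N'\le\rho'$, and $S_0$ has an exponential tail with constants depending only on $\delta$. Expanding the exponential shows that, for small enough $\theta>0$,
$$\mathrm E\exp(\theta^2S_0+\theta N')\le1+\theta.$$
By induction on $|U|$, the total number of steps $S$ satisfies
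$$\mathrm E\exp(\theta^2S)\le\mathrm e^\theta.\tag{8}$$

It remains to take logarithms. Let $W^{(1)},W^{(2)},\dots$ be independent runs on the root query at $v$. Draw $T\ge1$ with $\Pr(T\ge t)=2^{1-t}$, and put
$$Y_v=\sum_{t=1}^T\frac{2^{t-1}}t\prod_{s=1}^t\big(1-W^{(s)}\big).$$
Since $1/\mathrm e\le r_v\le1$, we have $\mathrm E(1-W^{(s)})^2\le(1-1/\mathrm e)^2+\tau^2<0.45$. The $t$th term, taken as zero when $t>T$, therefore has $L^2$ norm at most $0.9^{t/2}$. So $\mathrm E\,Y_v^2=O(1)$, and
$$\mathrm E\,Y_v=\sum_{t\ge1}(1-r_v)^t/t=-\ln r_v.$$
Part (a) follows from (5), and part (b) from (8) with $\theta$ small.

For part (c), start from root $v$. The expected number of invocations at depth $s$ and vertex $w$ is at most $2(\rho')^sQ^s(v,w)$. Summed over $v$ and $s$, this is at most $2/(1-\rho')$.

An invocation at $w$ makes $O(K)$ direct probes in expectation, one crude estimate at $w$, and in expectation $O(K)\,Q(w,w')$ crude estimates at each $w'$. By Lemma 3, the expected number of all these probes that return $y$ is at most $O(KD)\sum_{s=1}^{D+1}Q^s(w,y)$. Summing over $w$ gives a constant depending only on $\delta$. $\square$

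## 5 Lower bounds

We first show that a few approximate counts of colourings, all with the same $k$, reveal the number of triangles very precisely. For a graph $\Gamma$, let $\Gamma[t]$ be obtained by replacing each vertex by $t$ independent copies, and each edge by a complete bipartite graph. Put $D=\lceil2\log_2n\rceil$ and $M=8D^2$.

**Lemma 5** *Let $n$ be large, $k>2\Delta$, $\Delta\ge\ln^{15}n$ and $1/n\le\varepsilon\le\frac12$. Let $\Gamma$ have at most $n/M$ vertices and maximum degree at most $\Delta/8M$. Given the degrees of $\Gamma$, and $|\Omega_k(\Gamma[t])|$ within a factor $1\pm\varepsilon$ for $t=1,\dots,M$, one can determine the number of triangles in $\Gamma$ with additive error at most $4\varepsilon k^2$.*

**Proof** We use an observation of Ehlich and Zeller [6]. If a polynomial of degree at most $g$ is bounded in absolute value by $\beta$ at the integers $0,\dots,2g^2$, then its cubic coefficient is at most $\beta/3$ in absolute value. Indeed, by Markov's inequality for polynomials, differentiation does not increase the maximum modulus on $[0,2g^2]$. That maximum is thus at most $2\beta$, and so is the third derivative.

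For a graph $H$ on $\nu$ vertices, Whitney's expansion of the chromatic polynomial gives
$$k^{-\nu}|\Omega_k(H)|=\sum_{A\subseteq E(H)}(-1)^{|A|}k^{-\operatorname{rank}A}=\prod_{i=1}^\nu(1-\zeta_i/k),$$
where the $\zeta_i$ are the chromatic roots. Write its logarithm as $\sum_{j\ge1}a_j(H)k^{-j}$, so that $a_j(H)=-\sum_i\zeta_i^j/j$. Sokal [18] proved that every $|\zeta_i|$ is at most $8$ times the maximum degree of $H$. For $H=\Gamma[t]$ with $t\le M$ this is less than $k/2$. Hence the truncation
$$\phi(t)=\sum_{j\le D}a_j(\Gamma[t])\,k^{-j}$$
is in error by at most $n2^{-D}\le\varepsilon$, and we know $\phi(0),\dots,\phi(M)$ within $3\varepsilon$.

The $a_j$ are combinations of counts of connected subgraphs [1]; we verify directly what we need. Give each vertex $v$ of $\Gamma$ its own multiplicity $t_v$. An edge set of rank $i$ spans at most $2i$ vertices, so the coefficient of $k^{-i}$ in Whitney's expansion is a polynomial of degree at most $2i$ in the $t_v$. Hence $a_j$ is a polynomial of degree at most $2j$.

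The coefficient of a monomial in $a_j$ depends only on its exponents and the subgraph induced by its support, as one sees by setting the other multiplicities to zero. It vanishes if that subgraph is a single vertex. It also vanishes if the subgraph is disconnected, since $a_j$ is additive over components. So the cubic monomials come from edges, induced two-edge paths and triangles, and
$$[t^3]\,a_j(\Gamma[t])=\alpha_j|E(\Gamma)|+\alpha'_j\sum_v\binom{\deg v}2+\beta_j\operatorname{tri}(\Gamma),$$
with universal coefficients. As $a_1(H)=-|E(H)|$ and $a_2(H)=-|E(H)|/2-\operatorname{tri}(H)$, we have $\beta_1=0$ and $\beta_2=-1$.

In general $\beta_j$ is the cubic coefficient for a triangle, minus three times that for a two-edge path, plus three times that for an edge. For these three graphs Sokal's bound gives $|a_j|\le3t(16t)^j$. The opening observation then yields $|\beta_j|\le(c_2j^2)^{j+1}$ for an absolute constant $c_2$. Since $k\ge\ln^{15}n$, it follows that $|\sum_{j\le D}\beta_jk^{-j}|\ge1/2k^2$.

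Now choose any polynomial of degree at most $2D$ that fits the data within $3\varepsilon$. Its cubic coefficient is within $2\varepsilon$ of that of $\phi$. Subtracting the terms determined by the degrees, and dividing, gives the result. $\square$

**Theorem 6** *Fix $\alpha>2$. Let $n$ be large, $\ln^{15}n\le\Delta<n$, $2\Delta<k\le\alpha\Delta$ and $0<\varepsilon\le\frac12$. Any $p$-pass algorithm that estimates $|\Omega_k(G)|$ for all $n$-vertex graphs of maximum degree at most $\Delta$ uses memory at least*
$$c_\alpha\,\frac{\min\{n\Delta,\;n^{3/2}/\varepsilon\}}{p\ln^{16}n},$$
*where $c_\alpha>0$ depends only on $\alpha$. If $p=1$, it uses memory at least $c_\alpha n\Delta/\ln^{16}n$.*

**Proof** We may assume $\varepsilon\ge1/n$, since decreasing $\varepsilon$ further does not change the bounds. We use two results about protocols with public randomness and error at most $\frac13$.

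- *Index* [11]. Alice has $N'$ signs and sends one message, from which Bob must recover a sign of his choice. The message needs at least a constant times $N'$ bits.
- *Gap-Hamming* [3]. Alice and Bob have $\mathbf u,\mathbf v\in\{\pm1\}^N$ with $|\langle\mathbf u,\mathbf v\rangle|\ge\theta\sqrt N$, where $2\le\theta\le\sqrt N$. To find the sign of $\langle\mathbf u,\mathbf v\rangle$ they must exchange at least a constant times $N/\theta^2$ bits, in any number of rounds.

*Signed triangles.* Let $d$ be the largest power of two not exceeding $\Delta/16M$, and $B$ the largest power of two with $3Bd\le n/M$. Take $B$ disjoint blocks, each consisting of three sets $X,Y,Z$ of $d$ vertices. Within each block, suppose Alice holds signs $A(x,y)$, and Bob holds signs $A(x,z)$ and $A(y,z)$. Let
$$\Sigma=\sum_{\text{blocks}}\ \sum_{x,y,z}A(x,y)\,A(x,z)\,A(y,z).$$

Choose one sign for each of the three kinds of pair, and take as edges the pairs that bear the chosen sign. This defines eight graphs $\Gamma$, and $\Sigma$ is a signed sum of their triangle counts. Each of them satisfies the conditions of Lemma 5.

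Given a $p$-pass algorithm with memory $s$, the players run it on every $\Gamma[t]$, padded with isolated vertices. Alice's edges come first, and the memory is handed over whenever the owner of the edges changes. They repeat each run $O(\log M)$ times and take medians. Alice also sends her degrees. By Lemma 5, with probability at least $0.99$ Bob learns $\Sigma$ within
$$32\varepsilon k^2=\varepsilon\lambda d^2,\qquad\text{where }\lambda=32k^2/d^2=O(M^2).$$
The communication is $O(psM\log M+n\log n)$, and is one-way if $p=1$.

*Rotating the input.* Let $U$ be an $N\times N$ orthogonal matrix, and put $\kappa=\sqrt{2\ln(200N)}$ and $\theta=\kappa(\lambda+11)$. Suppose Alice has $\mathbf u$ and Bob has $\mathbf v$, where
$$\sum_jU_{ij}^2u_j^2\le1\ \text{ for all }i,\qquad|\langle\mathbf u,\mathbf v\rangle|\ge\theta\|\mathbf v\|.\tag{9}$$
They multiply their coordinates by common random signs. By Hoeffding's inequality, all entries of $U\mathbf u$ are then at most $\kappa$ in absolute value, with probability at least $0.99$.

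Alice draws a vector $\mathbf a$ of independent signs with mean $U\mathbf u/\kappa$. Then $\langle\mathbf a,U\mathbf v\rangle$ has mean $\langle\mathbf u,\mathbf v\rangle/\kappa$ and variance at most $\|\mathbf v\|^2$. With probability at least $0.99$ it is within $10\|\mathbf v\|$ of its mean. So an estimate of $\langle\mathbf a,U\mathbf v\rangle$ within $\lambda\|\mathbf v\|$ reveals the sign of $\langle\mathbf u,\mathbf v\rangle$. We arrange for $\Sigma$ to supply such an estimate. Write $H_g$ for a Hadamard matrix of order $g$, a power of two.

*One pass.* Here we use tensor products of Hadamard matrices, as in lower bounds for cut sketches [5]. Let $N=Bd^2$ and $U=N^{-1/2}H_B\otimes H_d\otimes H_d$. Alice places $\lfloor N/\theta^2\rfloor$ signs, multiplied by $\theta$, in the first coordinates of $\mathbf u$, and zeros elsewhere. Bob's $\mathbf v$ is the coordinate vector of the sign he wants. Then (9) holds.

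Alice uses the entries of $\mathbf a$ as her signs $A(x,y)$. Within each block, $\sqrt N\,U\mathbf v$ has entries of the form $\varphi_x\psi_y$ with $\varphi_x,\psi_y\in\{\pm1\}$. Bob sets $A(x,z)=\varphi_x$ and $A(y,z)=\psi_y$. Thus
$$\Sigma=d\sqrt N\,\langle\mathbf a,U\mathbf v\rangle.$$
Since $\sqrt N\ge d$, the inner product is known within $\lambda$, and the protocol solves Index on $\lfloor N/\theta^2\rfloor$ signs.

*Several passes.* Let $g$ be the largest power of two not exceeding $\min\{d,\sqrt{Bd}/\varepsilon\}$. Let $N=Bdg$ and $U=g^{-1/2}I_{Bd}\otimes H_g$. Let $(\mathbf u,\mathbf v)$ be an instance of Gap-Hamming, so that (9) holds. Coordinates are indexed by a vertex $x$ in one of the sets $X$ and a number $i\le g$.

Divide every $Y$ and every $Z$ into $g$ equal groups. For $y$ in group $i$ and $z$ in group $j$, set
$$A(x,y)=a_{x,i},\qquad A(x,z)=v_{x,j},\qquad A(y,z)=H_g(i,j).$$
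Then
$$\Sigma=d^2g^{-3/2}\langle\mathbf a,U\mathbf v\rangle.$$
The inner product is known within $\varepsilon\lambda g^{3/2}\le\lambda\sqrt N=\lambda\|\mathbf v\|$, and the protocol solves Gap-Hamming.

*Conclusion.* In both cases $psM\log M+n\log n$ is at least a constant times $N/\theta^2$, and $\theta^2=O(\ln^9n)$. We have $Bd>n/6M$ and $d>\Delta/32M$. So, up to a constant factor, $N$ is at least $n\Delta/\ln^4n$ in the first case and $\min\{n\Delta,\,n^{3/2}/\varepsilon\}/\ln^4n$ in the second. As $\Delta\ge\ln^{15}n$, the term $n\log n$ is negligible, and the stated bounds follow. $\square$

## 6 Open questions

The proof of Theorem 2 uses the hypothesis $k\ge(2+\delta)\Delta$ only through Lemma 1 and, for graphs small enough to store, the existence of an fpras. Rapid mixing is now known for $k\ge\Delta+2$ [15], but it does not obviously yield a local estimator whose cost is independent of the degree. Does the bound $\tilde O(n^{3/2}/\varepsilon)$ hold for $k\ge(1+\delta)\Delta$?

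The bounds match only when $k=O(\Delta)$. For larger $k$ the triangles matter less, and the memory required should fall; we have not determined the rate. Nor do we know whether the factor $1/p$ in Theorem 6 can be attained. In particular, can $|\Omega|$ be estimated with memory $\tilde O(n)$ in $\tilde O(\sqrt n/\varepsilon)$ passes?

Finally, a colouring with $\Delta+1$ colours can be found in one pass with memory $\tilde O(n)$ [2]. The procedure of Section 1 cannot in general sample one, as the chain need not be ergodic. It would be interesting to know whether some other one-pass procedure can.
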